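# Explaining Stable Models without Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Muñiz proved that every stable model of a finite disjunctive logic program has an explanation, that is, an acyclic support graph. We strengthen this existence theorem to a description of all the explanations. They split into classes indexed by certain forward derivations, and inside a class every consistent labelling of a final segment of the derivation extends to an explanation. This holds over any signature, with well-foundedness in place of acyclicity. For finite programs, we obtain a sharp lower bound on the number of explanations of a stable model and list them with polynomial delay in linear space. We also give a branching order under which the existing Answer Set Programming encoding of these explanations has no dead ends. Unless P = NP, efficient listing extends neither to justified models nor to the proofs of a single atom in a stable model.

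## 1 Introduction

A solution computed in Answer Set Programming (ASP) can usually be explained in many ways, and the first explanation need not be the one a user wants. Cabalar and Muñiz (2024) therefore treat explanations as the solutions of a second search problem, to be requested one at a time. An explanation assigns to each true atom a rule that produces it, with no circularity and no rule used twice. Their main theorem says that every stable model has an explanation, and their ASP encoding, on which the tool `xclingo` is based, has one answer set per explanation. Neither result says how long the user must wait for the next one. With disjunction this is a real difficulty. The construction in their proof misses some explanations, and a search that forbids a single rule may already face an NP-complete problem (Theorem 5 below).

This note shows that stability removes the difficulty, provided that choices are made in the right order. Our main result, Theorem 1, obtains each explanation of a stable model exactly once, by a forward pass that orders the atoms and a backward pass that labels them. Neither pass can get stuck. The existence theorem is the special case of the empty labelling, and the signature may now be infinite. For a stable model $I$ of a finite program $P$, we deduce three statements.

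- There are at least $1+\sum_{r\in Q}(|H(r)\cap I|-1)$ explanations, where $H(r)$ is the head of $r$ and $Q$ is any minimal subprogram of which $I$ is a stable model. This bound is sharp.
- All explanations can be listed with delay $O(|I|\,s)$ and space $O(s)$, where $s$ is the input size. Head sizes and head cycles are unrestricted.
- The unchanged encoding of Cabalar and Muñiz has a branching order under which propagation detects every wrong decision immediately.

Section 2 proves the main theorem and the lower bound. Section 3 gives the algorithm and the branching order, and Section 4 establishes their limits. Section 5 discusses earlier work and Section 6 concludes.

## 2 Explanations as Relabelled Traces

We fix a set of atoms of any cardinality. A *rule* $r$ is a finite labelled expression

$$\ell:\ p_1\vee\dots\vee p_a\leftarrow q_1\wedge\dots\wedge q_b\wedge N,$$

where $N$ is a conjunction of formulas $\neg u$ and $\neg\neg u$, with $u$ an atom. We write $H(r)=\{p_1,\dots,p_a\}$ and $B^+(r)=\{q_1,\dots,q_b\}$. A *program* $P$ is a set of rules with distinct labels, and we identify each rule with its label. The *reduct* $P^I$ by a set of atoms $I$ keeps the rules with $I\models N$ and deletes $N$ from them. The set $I$ is a *stable model* if it is a minimal model of $P^I$.

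Throughout, $I$ is a classical model of $P$. A rule is *active* if $I$ satisfies its body. For an active rule, the set $H_I(r)=H(r)\cap I$ is non-empty, and we say that $r$ *supports* its elements.

**Definition 1 (Labelling/Explanation).** A *labelling* of $D\subseteq I$ is a function $\mu$ that assigns to each $p\in D$ a rule supporting $p$. Its *graph* has vertex set $I$ and edges $(q,p)$ for $p\in D$ and $q\in B^+(\mu(p))$. The labelling is *consistent* if

1. it is injective, and
2. its graph is well-founded: there is no infinite sequence $u_0,u_1,\dots$ in which every $(u_{j+1},u_j)$ is an edge.

An *explanation* is a consistent labelling of the whole of $I$. A model is *justified* if it has an explanation. □

For finite $I$, well-founded means acyclic, so these are exactly the explanations of Cabalar and Muñiz. For infinite $I$, acyclicity is too weak, as the rules $u_j\leftarrow u_{j+1}$ for $j\ge0$ show. An explanation $\lambda$ induces a *proof* of each $p\in I$, which applies $\lambda(p)$ to the proofs of the atoms in $B^+(\lambda(p))$. By well-founded induction, every such proof is finite.

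We call an active rule $r$ *open at* $S\subseteq I$ if $B^+(r)\subseteq S$ and $H(r)\cap S=\emptyset$.

**Proposition 1.** *A set $S\subseteq I$ is a model of $P^I$ iff no rule is open at $S$.*

*Proof.* A rule $r$ contributes to $P^I$ a rule violated by $S$ iff $I\models N$, $B^+(r)\subseteq S$ and $H(r)\cap S=\emptyset$. As $S\subseteq I$, this says exactly that $r$ is open at $S$. □

A *selection* is a function $\sigma$ with $\sigma(r)\in H_I(r)$ for every active rule $r$. A *strategy* consists of a selection $d$, giving the *default* atom of each active rule, and a function $\rho$ that picks a rule $\rho(S)$ open at $S$ whenever there is one. We fix an arbitrary strategy, using the axiom of choice in the infinite case.

**Definition 2 (Trace).** Let $\tau=(r_\alpha,p_\alpha)_{\alpha<\gamma}$ be a sequence indexed by an ordinal $\gamma$, and put $S_\alpha=\{p_\beta\mid\beta<\alpha\}$. We call $\tau$ a *trace* if

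$$r_\alpha=\rho(S_\alpha)\quad\text{and}\quad p_\alpha\in H_I(r_\alpha)\qquad\text{for all }\alpha<\gamma,$$

and no rule is open at $S_\gamma$. The trace is *complete* if $S_\gamma=I$. It *follows* a selection $\sigma$ if $p_\alpha=\sigma(r_\alpha)$ for all $\alpha<\gamma$. □

The atoms of a trace are distinct, because $H(r_\alpha)\cap S_\alpha=\emptyset$. So are its rules, because a rule is no longer open once one of its head atoms has been added.

**Proposition 2.** *Every selection is followed by exactly one trace.*

*Proof.* As long as some rule is open at $S_\alpha$, the values $r_\alpha=\rho(S_\alpha)$ and $p_\alpha=\sigma(r_\alpha)$ are forced. This transfinite recursion stops, since each step adds a new element of $I$. □

**Proposition 3.** *The model $I$ is stable iff all traces are complete. In that case, $I$ is also a stable model of the subprogram $T$ formed by the rules that occur in traces.*

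*Proof.* The final set of a trace is a model of $P^I$ by Proposition 1, so it equals $I$ if $I$ is stable.

Conversely, suppose that all traces are complete, and let $S\subsetneq I$. Take a selection with $\sigma(r)\in S$ whenever $H(r)\cap S\ne\emptyset$. In the trace that follows $\sigma$, there is a least $\alpha$ with $p_\alpha\notin S$. Then $B^+(r_\alpha)\subseteq S_\alpha\subseteq S$, and $H(r_\alpha)\cap S=\emptyset$ by the choice of $\sigma$. So a rule of $T$ is open at $S$. By Proposition 1, $I$ is a stable model of both $T$ and $P$. □

Traces are runs of the construction that Cabalar and Muñiz use to prove their theorem. They do not give all explanations, even if we vary the strategy.

**Example 1.** Take the program

$$\ell_1: p\vee q\qquad \ell_2: q\leftarrow p\qquad \ell_3: p\leftarrow q\qquad \ell_4: p\vee q .$$

Its stable model $\{p,q\}$ has six explanations, two of which use both $\ell_1$ and $\ell_4$. No trace contains both rules, since neither is open after the first step. □

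To recover the missing explanations we let atoms change their labels. To avoid repetitions, we allow this only at steps where the default atom was chosen.

**Definition 3 (Fitting a trace).** Let $\tau=(r_\alpha,p_\alpha)_{\alpha<\gamma}$ be a complete trace. The set of *candidates* for $p_\alpha$ is

$$C_\alpha=\begin{cases}\{r_\alpha\}&\text{if }p_\alpha\neq d(r_\alpha),\\[2pt] \{r_\alpha\}\cup\{r\mid r\text{ supports }p_\alpha\text{ and does not occur in }\tau\}&\text{if }p_\alpha=d(r_\alpha).\end{cases}$$

A labelling $\mu$ *fits* $\tau$ if $\mu(p_\alpha)\in C_\alpha$ for every $p_\alpha$ in its domain. □

**Theorem 1 (Partition and extension).** *Let $I$ be a model of a program $P$ over any signature, and fix any strategy.*

*(i) Every explanation of $I$ fits at most one complete trace. If $I$ is stable, it fits exactly one.*

*(ii) Let $\tau=(r_\beta,p_\beta)_{\beta<\gamma}$ be a complete trace, as every trace is when $I$ is stable, and let $\alpha\le\gamma$. Every consistent labelling $\mu$ of $I\setminus S_\alpha$ that fits $\tau$ extends to an explanation that fits $\tau$, namely*

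$$\mu\cup\{p_\beta\mapsto r_\beta\mid\beta<\alpha\}.$$

*Proof.* (i) An explanation $\lambda$ is injective, so it defines a selection

$$\sigma_\lambda(r)=\begin{cases}p&\text{if }\lambda(p)=r,\\ d(r)&\text{if }\lambda\text{ does not use }r.\end{cases}$$

We claim that $\lambda$ fits a complete trace $\tau$ iff $\tau$ follows $\sigma_\lambda$. Propositions 2 and 3 then give (i).

Suppose that $\lambda$ fits $\tau$, and take a step $\alpha$. If $r_\alpha=\lambda(p_\beta)$ for some $\beta$, then $\beta=\alpha$, because $r_\beta$ is the only rule of $\tau$ in $C_\beta$. Hence $\sigma_\lambda(r_\alpha)=p_\alpha$. If $\lambda$ does not use $r_\alpha$, then $C_\alpha\ne\{r_\alpha\}$, and so $p_\alpha=d(r_\alpha)=\sigma_\lambda(r_\alpha)$.

Suppose now that $\tau$ follows $\sigma_\lambda$. Whenever $\lambda(p)=r_\beta$, we have $p=\sigma_\lambda(r_\beta)=p_\beta$. In other words, $\lambda$ can use a rule of $\tau$ only for the atom of the same step. So if $\lambda(p_\alpha)\ne r_\alpha$, then $\lambda(p_\alpha)$ does not occur in $\tau$, and $\lambda$ does not use $r_\alpha$ at all. The latter gives $p_\alpha=\sigma_\lambda(r_\alpha)=d(r_\alpha)$. Thus $\lambda(p_\alpha)\in C_\alpha$ in every case.

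(ii) The extended function is a labelling of $I$ that fits $\tau$. For $\delta\ge\alpha$, the rule $\mu(p_\delta)$ either is $r_\delta$ or does not occur in $\tau$, so it differs from every $r_\beta$ with $\beta<\alpha$. As $\mu$ is injective and the rules of $\tau$ are distinct, the extension is injective.

Suppose that an infinite sequence follows the edges of its graph backwards. It cannot stay in $I\setminus S_\alpha$, since $\mu$ is consistent, so it reaches some $p_\beta$ with $\beta<\alpha$. The predecessors of such an atom lie in $B^+(r_\beta)\subseteq S_\beta$. From that point on the ordinal indices strictly decrease, which is impossible. □

Taking $\alpha=\gamma$ and $\mu=\emptyset$ in any trace, we recover the existence theorem without its finiteness assumption.

**Corollary 1.** *Over any signature, every stable model has an explanation, and this explanation gives a finite proof of each true atom.*

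**Example 2.** In Example 1, let $\rho$ pick the first open rule and let $d(\ell_1)=d(\ell_4)=p$. Writing $\lambda$ as the pair $(\lambda(p),\lambda(q))$, we get the following partition.

| Trace | Candidates for $p$ | Candidates for $q$ | Explanations |
|---|---|---|---|
| $(\ell_1,p),(\ell_2,q)$ | $\ell_1,\ell_3,\ell_4$ | $\ell_2,\ell_4$ | $(\ell_1,\ell_2),(\ell_4,\ell_2),(\ell_1,\ell_4),(\ell_3,\ell_4)$ |
| $(\ell_1,q),(\ell_3,p)$ | $\ell_3,\ell_4$ | $\ell_1$ | $(\ell_3,\ell_1),(\ell_4,\ell_1)$ |

□

The partition also shows that every disjunction needed for stability forces additional explanations.

**Theorem 2 (Number of explanations).** *Let $I$ be a stable model of a finite program $P$, and let $Q\subseteq P$ be inclusion-minimal among the subprograms of which $I$ is a stable model. Then the number of explanations of $I$ under $P$ is at least*

$$1+\sum_{r\in Q}\bigl(|H(r)\cap I|-1\bigr).$$

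*For all $k\geq 1$ and $h_1,\dots,h_k\ge2$, equality holds in an example whose non-zero summands are $h_1-1,\dots,h_k-1$.*

*Proof.* Consider the traces of $I$ under $Q$. By Proposition 3 and minimality, every rule of $Q$ occurs in one of them. Their initial segments form a finite tree whose leaves are the traces, and a node whose next rule is $r$ has $|H_I(r)|\ge1$ children. A finite rooted tree has $1+\sum_v(c_v-1)$ leaves, where $v$ ranges over the internal nodes and $c_v$ is the number of children of $v$. So the displayed expression is at most the number of traces. By Theorem 1, each trace is fitted by an explanation under $Q$, and these explanations are distinct. They are also explanations under $P$.

For equality, take a rooted tree whose internal nodes have $h_1,\dots,h_k$ children. Let $I$ consist of the non-root nodes and one further atom $t$. Let $P$ contain:

- for each internal node $v$, with children $w_1,\dots,w_h$, the rule $e_v: w_1\vee\dots\vee w_h\leftarrow v$, where the body is empty if $v$ is the root;
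- for each such $v$ other than the root, the rule $v\leftarrow w_1\wedge\dots\wedge w_h$;
- for each leaf $x$, the rules $t\leftarrow x$ and $x\leftarrow t$.

Every model contains a leaf, hence $t$, hence all leaves, and hence all of $I$. So $I$ is stable. For an internal node $v$, the non-root nodes on the path from the root to $v$ form a model of $P\setminus\{e_v\}$ strictly inside $I$. So $Q$ contains every $e_v$, and the bound equals $1+\sum_j(h_j-1)$, which is the number of leaves.

It remains to show that an explanation is determined by the leaf $x$ for which $t$ is labelled $t\leftarrow x$. Each non-root node $w$ has two supporting rules: the rule $e_v$ of its parent $v$, and one non-disjunctive rule. Going up from $x$, every non-root node on the branch to $x$ must use the rule of its parent, since its other rule would close a cycle.

Going down, every node $w$ off that branch must use its non-disjunctive rule. Indeed, if its parent $v$ is on the branch, then $e_v$ is already used. Otherwise $v$ uses its non-disjunctive rule by induction, so $(w,v)$ is an edge and labelling $w$ with $e_v$ would close a cycle. □

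## 3 A branching order to compute explanations

From now on $P$ is finite, $n=|I|\ge1$, and $s$ is the total size of $P$ and $I$. We measure time and space on a word RAM. We let $\rho(S)$ be the first rule open at $S$, and $d(r)$ the first atom of $H_I(r)$. The *delay* of an algorithm is the longest time before its first output, between two outputs, or after its last output.

Theorem 1 suggests the procedure below, started with Forward(0).

```
Forward(i):
    if some rule is open at S_i then
        r_i := ρ(S_i)
        for each p in H_I(r_i) do
            p_i := p;  Forward(i+1)
    else if S_i ≠ I then halt and report S_i
    else Backward(n, ∅)

Backward(i, μ):                  // μ labels p_i, ..., p_{n-1}
    if i = 0 then output μ
    else for each r in C_{i-1} do
        μ' := μ ∪ {p_{i-1} ↦ r}
        if μ' is consistent then Backward(i-1, μ')
```

**Theorem 3 (Polynomial delay).** *On any model $I$ of a finite program $P$, the procedure outputs pairwise distinct explanations with delay $O(ns)$ and space $O(s)$. If $I$ is stable, it outputs all explanations and reports no set. Otherwise, it ends by reporting a model of $P^I$ strictly contained in $I$.*

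*Proof.* Forward visits the traces one by one until it meets an incomplete one. By Propositions 1 and 3, this happens iff $I$ is not stable, and the reported set is then as claimed. Every restriction of an explanation is consistent. So, for a complete trace, Backward outputs exactly the explanations that fit it, once each. The claims about the output now follow from Theorem 1(i).

By Theorem 1(ii), every call Backward$(i,\mu)$ with $i>0$ makes a recursive call, since the choice $r=r_{i-1}$ is consistent. Thus every leaf of the recursion tree is an output or the final report. The tree has depth at most $2n+1$, so the procedure makes $O(n)$ moves in it before the first leaf, between two leaves, and after the last one.

The next child of a node can be found in time $O(s)$. For Forward, one scan of the program suffices. For Backward, compute the set $R$ of atoms reachable from $p_{i-1}$ in the graph of $\mu$, including $p_{i-1}$ itself. This graph has at most $s$ edges, as $\mu$ is injective. A candidate $r$ gives a consistent labelling iff $\mu$ does not use $r$ and $B^+(r)\cap R=\emptyset$, so one scan finds the next such candidate. Only the current trace, the current labelling and one counter per level are kept between these computations. □

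The procedure need not know in advance that $I$ is stable. This lets us check stability quickly whenever there are few explanations.

**Corollary 2.** *Given a finite program $P$, a model $I$ and an integer $k\ge1$, one can decide in time $O(kns)$ whether $I$ is a stable model with at most $k$ explanations. Hence, for $k$ in unary, deciding whether $P$ has such a stable model is in NP.*

*Proof.* Run the procedure. Reject if it reports a set or produces $k+1$ outputs, and accept otherwise. □

Without the bound $k$, the existence of a stable model is $\Sigma_2^P$-complete (Eiter and Gottlob 1995).

We turn to the encoding $x(P,I)$ of Cabalar and Muñiz. It has an atom $f(p)$ for each $p\in I$, and a *firing atom* $f(r,p)$ whenever $r$ supports $p$. We say that two distinct firing atoms *clash* if they share their rule or their atom. Up to atoms that can never be derived, the ground encoding is

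$$\begin{aligned}\{f(r,p)\}&\leftarrow\textstyle\bigwedge_{q\in B^+(r)}f(q)&&\text{for each firing atom }f(r,p),&&(1)\\ f(p)&\leftarrow f(r,p)&&\text{for each firing atom }f(r,p),&&(2)\\ \bot&\leftarrow F\wedge F'&&\text{for clashing firing atoms }F,F',&&(3)\\ \bot&\leftarrow\neg f(p)&&\text{for each }p\in I,&&(4)\end{aligned}$$

where $\{F\}\leftarrow B$ abbreviates $F\leftarrow B\wedge\neg\neg F$. Their Theorems 4 and 5 show that, for stable $I$, the answer sets are exactly the sets $\{f(p),f(\lambda(p),p)\mid p\in I\}$ with $\lambda$ an explanation.

We assume very little of a solver: it propagates the constraints (3) and detects atoms that have become underivable.

**Definition 4 (Refuted state/Dead end).** A *state* is a partial truth assignment to the firing atoms. A firing atom is *blocked* if it is false or clashes with a true one. The state is *refuted* if

- two true firing atoms clash, or
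- some $f(p)$ with $p\in I$ cannot be derived from the rules (2) together with the rules (1) of the unblocked firing atoms, read without braces.

A *dead end* is a state that is not refuted but agrees with no answer set. □

Refutation can be tested in time linear in the size of the encoding. A refuted state agrees with no answer set. The converse can fail badly.

**Example 3.** Take the facts $u_0,\dots,u_k$ and $k\ge1$ differently labelled copies of $u_0\vee\dots\vee u_k$. The state that makes the firing atoms of all the facts false is not refuted. It is a dead end, because it leaves the pigeonhole problem of labelling $k+1$ atoms with $k$ rules. □

Our branching order for a stable model has two phases. It prescribes which firing atom to decide next, and leaves the truth value free. No decisions are made from a refuted state.

1. For $i=0,\dots,n-1$, let $r_i=\rho(S_i)$ and decide all the firing atoms $f(r_i,p)$ with $p\ne d(r_i)$. If one of them is true, let $p_i$ be its atom. Otherwise let $p_i=d(r_i)$.
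2. For $i=n-1,\dots,0$, decide the remaining firing atoms of the form $f(r,p_i)$. If $f(r_i,p_i)$ is among them, decide it last.

By Proposition 3, the first phase is well defined and builds a complete trace. The next atom to decide is computable in polynomial time.

**Theorem 4 (No dead ends).** *Let $I$ be a stable model of a finite program $P$. No state reached under this branching order is a dead end, whichever truth values are chosen. Consequently, chronological backtracking lists the answer sets of $x(P,I)$ with a delay of $O(m)$ decisions and refutation tests, where $m$ is the number of firing atoms.*

*Proof.* Let $A$ be a reached state that is not refuted.

Suppose first that $A$ contains only decisions of the first phase. Define a selection by $\sigma(r)=p$ if $f(r,p)$ is true in $A$, and $\sigma(r)=d(r)$ if there is no such $p$. The trace that follows $\sigma$ is complete. It begins with the steps made so far, and so contains every rule mentioned in $A$. By Theorem 1(ii), $p_j\mapsto r_j$ is an explanation. Its answer set contains $f(r_j,p)$ iff $p=\sigma(r_j)$. Since $A$ assigns values only to atoms $f(r_j,p)$ with $p\ne d(r_j)$, this answer set agrees with $A$.

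Suppose now that the last decision was made in the second phase and concerned $p_i$. Let $\tau$ be the trace built in the first phase. We observe that

$$\text{if }f(r_h,p)\text{ is true in }A,\text{ then }p=p_h.\qquad(5)$$

For $p\ne d(r_h)$, this is the definition of $p_h$. If $p=d(r_h)\ne p_h$, then $f(r_h,p_h)$ would also be true and the two atoms would clash.

For $j>i$, all firing atoms of $p_j$ have been decided, and one of them is true because $f(p_j)$ is derivable. Put $k=i$ if some firing atom of $p_i$ is true, and $k=i+1$ otherwise. For $j\ge k$, let $\mu(p_j)$ be the rule $r$ for which $f(r,p_j)$ is true.

Since no true atoms clash, $\mu$ is a well-defined injective labelling of $I\setminus S_k$. The only unblocked firing atom of such a $p_j$ is $f(\mu(p_j),p_j)$. Therefore $f(p_j)$ can be derived only after $f(q)$, for every edge $(q,p_j)$ of the graph of $\mu$. All these atoms are derivable, so the graph is acyclic and $\mu$ is consistent.

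Moreover, $\mu$ fits $\tau$. By (5), $\mu(p_j)$ either is $r_j$ or does not occur in $\tau$. If $p_j\neq d(r_j)$, then the first phase made $f(r_j,p_j)$ true, so $\mu(p_j)=r_j$. Theorem 1(ii) now extends $\mu$ to an explanation $\lambda$ with $\lambda(p_j)=r_j$ for $j<k$.

The answer set of $\lambda$ agrees with $A$ on the firing atoms of $p_j$ for $j\ge k$, by the definition of $\mu$. Let $j<k$. Any true firing atom of $p_j$ was decided in the first phase, so it is $f(r_j,p_j)$ by (5). It remains to check that $f(r_j,p_j)$ is not false. The first phase either makes it true or leaves it undecided. The second phase can have decided it only if $j=i$, and then as the last firing atom of $p_i$. In that case all firing atoms of $p_i$ would be false, and $A$ would be refuted. So the answer set agrees with $A$.

Finally, the search tree is binary and has depth $m$, and every node that is not refuted has an answer set below it. Thus depth-first search visits $O(m)$ nodes before the first answer set, between two of them, and after the last one. □

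## 4 Limits on computing explanations

We show next that the preceding results depend on stability, on the order of the decisions, and on explaining the whole model. The reductions adapt the saturation technique of Eiter and Gottlob (1995).

Let $\varphi$ be a conjunction of clauses $K_1,\dots,K_b$ in which exactly the variables $x_1,\dots,x_a$ occur. Each clause has between one and four literals, over distinct variables. The program $P_\varphi$ contains, for each $i$, the rules

$$e_i: x_i\vee\bar x_i\qquad\qquad x_i\leftarrow t\qquad\qquad \bar x_i\leftarrow t,$$

and the rule $g: t\leftarrow c_1\wedge\dots\wedge c_b$. It also contains one rule $c_j\leftarrow L$ for each assignment to the variables of $K_j$ that satisfies $K_j$. Here $L$ is the conjunction of $x_i$ for the true variables and $\bar x_i$ for the false ones. Let $I_\varphi$ be the set of all these atoms. It is the only model of $P_\varphi$ that contains $t$.

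**Proposition 4.** *The explanations of $I_\varphi$ under $P_\varphi$ are in bijection with the satisfying assignments of $\varphi$.*

*Proof.* An explanation $\lambda$ must label $t$ with $g$. So every atom in the body of some $\lambda(c_j)$ has a path to $t$. Such an atom cannot be derived from $t$, and must be labelled with its rule $e_i$. Every variable occurs in a clause and $\lambda$ is injective, so exactly one of $x_i,\bar x_i$ has label $e_i$. This defines an assignment. The other atom of the pair must be derived from $t$, and $\lambda(c_j)$ must be the rule for the restriction of the assignment to $K_j$. Hence the assignment satisfies $\varphi$ and determines $\lambda$.

Conversely, a satisfying assignment defines an injective labelling in this way. It is acyclic, since its edges respect the following order: the chosen atoms $x_i$ or $\bar x_i$, then the $c_j$, then $t$, then the remaining atoms. □

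**Theorem 5.** *The following problems are NP-complete, even for finite programs with at most two atoms in each head.*

*(i) Given a program, its only classical model and one explanation of that model, is there a second explanation?*

*(ii) Given a positive program, a stable model and a rule $\ell$, is there an explanation that does not use $\ell$?*

*(iii) Given a positive program, a stable model and a true atom $t$, do the explanations induce at least two different proofs of $t$?*

*Proof.* Explanations can be guessed and checked in polynomial time. Two explanations induce the same proof of $t$ iff they agree on $t$ and on all its ancestors in the graph of the first. This gives membership in NP. For hardness, let $\psi$ be an instance of 3-SAT over $x_1,\dots,x_a$.

For (i), take a new variable $y$. Let $\varphi$ consist of $K\vee y$ for each clause $K$ of $\psi$, and of $x_i\vee\neg y$ for each $i$. The all-true assignment satisfies $\varphi$, and there is another satisfying assignment iff $\psi$ is satisfiable. Add $\bot\leftarrow\neg t$ to $P_\varphi$. This makes $I_\varphi$ the only classical model and leaves its explanations unchanged, so Proposition 4 applies.

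For (ii) and (iii), add the fact $\ell:t$ to $P_\psi$. The resulting program is positive and $I_\psi$ is its only model, so $I_\psi$ is stable. The explanations that avoid $\ell$ are those under $P_\psi$, and one exists iff $\psi$ is satisfiable. Explanations that use $\ell$ always exist: derive every $x_i$ and $\bar x_i$ from $t$, and each $c_j$ by any of its rules. They all induce the same one-step proof of $t$. So $t$ has a second proof iff $\psi$ is satisfiable. □

A listing algorithm running in time polynomial in its input and output would decide the instances built for (i) or (iii): run it for the time it is allowed when the known solution is the only one. Unless P = NP, there is thus no such algorithm for the explanations of justified models, even minimal ones, or for the proofs of one atom in a stable model. Under the same assumption, (ii) shows that no sound polynomial-time refutation test makes Theorem 4 true for every branching order.

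Counting and optimising are hard already for Horn programs. Given an undirected graph, take for each vertex $v$ the fact $v$ and a second rule deriving $v$ from the conjunction of its neighbours. A labelling of all vertices is acyclic iff the vertices using their second rule form an independent set. Counting explanations is therefore #P-hard (Valiant 1979), and minimising the number of vertices labelled by their first rule is the vertex cover problem.

## 5 Related work

Explanations, justified models and the encoding $x(P,I)$ are due to Cabalar and Muñiz (2024), who leave infinite signatures for future work. Corollary 1 by itself is a transfinite version of their argument. Aguado et al. (2025) prove, for finite programs, that justified models coincide with the stable models of the corresponding forks, and with a relaxation of the candidate answer sets of Shen and Eiter (2019). They also show that the inclusion of stable models holds in any context. Those results determine which models have an explanation, whereas ours describe the explanations of a given model.

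Selecting one atom from each head is a known device (Marek and Remmel 2012; Shen and Eiter 2019), as is characterising stability by forward derivations (You et al. 2013). The tree of traces is a model generation tree in the style of Manthey and Bry (1988), restricted to $I$. We regard Propositions 1–3 as restatements of these ideas. What we add is the use of default atoms to assign every explanation to a single trace, together with the extension property and their consequences. The aim of ordering variables so that local consistency suffices goes back to Freuder (1982).

Without disjunction, listing was already known to be tractable. If each rule also has at most one positive body atom, explanations are spanning arborescences (see Gabow and Myers 1978; Gawrychowski and Knapik 2026). For arbitrary bodies they correspond to minimal sets of rules deriving the model, and polynomial delay follows from the algorithm of Kurita and Mann (2025) for hyperpaths in B-hypergraphs. Theorem 5(iii) shows that the analogue of their result for proofs of a single atom fails with disjunction, unless P = NP.

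Reaching a solution through an easier neighbouring one is the idea of reverse search (Avis and Fukuda 1996), which Conte et al. (2018) develop for maximal sets in strongly accessible set systems. Such frameworks may offer another route to a polynomial delay bound. They move between complete solutions, while Theorem 4 concerns the partial assignments on which an ASP solver works.

Wang et al. (2023) explain disjunctive answer sets by resolution proofs from minimal sets of rules, called witnesses. Theorem 2 bounds the amount of disjunction in a minimal set of rules for the whole model by the number of explanations. Eiter et al. (2026) survey these and other approaches.

## 6 Conclusions

The explanations of a stable model are partitioned by its traces, and within each class consistent labellings of final segments always extend. For finite programs, this gives a sharp lower bound on their number, a listing algorithm with polynomial delay and linear space, and a branching order without dead ends for the existing encoding. We have not implemented the branching order, and we do not know whether the delay can be made linear in the size of the input.
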